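\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\subjectto}{s.t.}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hxi}{\widehat{\boldsymbol{\xi}}}
\newcommand{\PN}{\widehat{\mathbb{P}}_N}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
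\newcommand{\R}{\mathbb{R}}
\newcommand{\lcs}{\ell_{\text{CS}}}
\newcommand{\avg}{\frac{1}{N}\sum_{n=1}^{N}}

\title{Wasserstein Distributionally Robust Multiclass Support Vector Machine:\\ A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the training of a multiclass support vector machine (SVM) against an adversary who may perturb both features and labels within a type-1 Wasserstein ball. Ibrahim, Rozas, and Gebraeel showed that this problem is equivalent to a finite convex program. Their proof relies on Wasserstein strong duality, biconjugation, and a minimax theorem. We give a self-contained proof that needs none of these tools. First, we sort the training samples by the extra loss that a change of label can cause, and relabel them greedily. Then, we spend any remaining budget on moving a vanishing mass along the steepest direction of the loss. The place where the greedy pass stops determines a feasible point of the convex program, and its objective value is the limiting risk of the distributions just constructed. The argument covers every norm, radius, and finite label cost at once, and a short supplement treats an infinite label cost. We also obtain a closed form for the worst-case risk of each classifier and an exact reformulation of the kernel model.
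\end{abstract}

\section{Introduction} \label{sec:intro}
Multiclass classifiers are often trained on data whose features are noisy and whose labels are partly wrong. A model that minimizes the average loss on such data may perform poorly on new samples. Distributionally robust optimization (DRO) guards against this by minimizing the largest expected loss over an ambiguity set of distributions. A standard choice for this set is a Wasserstein ball around the empirical distribution \cite{mek2018,gao2023}.

Ibrahim, Rozas, and Gebraeel \cite{irg2024} apply this approach to the Crammer-Singer (CS) loss \cite{cs2001}, using a transportation cost that charges separately for moving features and for changing labels. They call the resulting model the Wasserstein distributionally robust multiclass SVM (WDR-MSVM). Their main result \cite[Thm.~1]{irg2024} states that its training problem equals a finite convex program. Its proof has two layers. The first imports a strong duality theorem for optimization over probability measures. The second evaluates the suprema in the dual problem through convex conjugates and a minimax exchange.

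In this paper, we remove both layers. The adversary has only two useful moves. Relabeling a sample raises the loss at a rate that depends on the sample, and absorbs a limited amount of budget. Moving a small mass far away raises the loss at a rate approaching its Lipschitz constant, and absorbs any amount of budget. The adversary therefore buys the best rates first, and the last rate bought is an optimal value of the variable $\lambda$ in the convex program. The paper contributes the following:
\begin{enumerate}[\hspace{0pt}i.]
    \item We give an elementary proof of \cite[Thm.~1]{irg2024} under the original hypotheses. It has two parts:
    \begin{enumerate}[\hspace{0pt}1.]
        \item We integrate one pointwise inequality to see that every feasible point of the program bounds the worst-case risk from above.
        \item We construct a feasible point, together with distributions that match its value in the limit, from one sorted list.
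    \end{enumerate}
    \item We read off a closed form for the worst-case risk, which isolates the price of uncertain labels.
    \item We apply the same proof to the kernel model, and replace the upper bound of \cite[Thm.~2]{irg2024} by an exact finite program.
\end{enumerate}
Appendix A contains the complete proofs.

\section{Related Work} \label{sec:related}
Earlier derivations of such reformulations fall into two groups: those that pass through a duality theorem, and those that construct distributions directly. The first group includes the binary models of Shafieezadeh-Abadeh, Mohajerin Esfahani, and Kuhn \cite{sek2015,ske2019}, which are the source of both the transportation cost and the proof strategy of \cite{irg2024}. General duality theorems appear in \cite{mek2018,bm2019,gao2023}. The simplest proof of such a theorem that we know is due to Zhang, Yang, and Gao \cite{zyg2022}. They show that the worst-case risk is concave in the radius, compute its Legendre transform by interchanging a supremum and an expectation, and invert the transform at positive radii. Combined with an evaluation of the inner suprema, for which Lemma \ref{lem:loss} below suffices, this is the shortest route to \cite[Thm.~1]{irg2024} that we can assemble from the literature. Our proof keeps Lemma \ref{lem:loss} and replaces the duality theorem by an explicit construction. It is far less general than \cite{zyg2022}, but it needs no concavity, conjugate function, or separation argument, and it exhibits the optimizer.

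In the second group, Gao and Kleywegt \cite{gao2023} prove their duality theorem by building nearly worst-case distributions from the first-order conditions at a dual minimizer. Chu, Lin, and Toh \cite{clt2024} match a Lipschitz upper bound with explicit distributions, and we follow the same overall plan. For the type-1 distance, their conclusion is that the worst-case risk equals the empirical risk plus a Lipschitz constant times the radius, and their SVM examples forbid label changes. With a finite label cost, this identity can fail (see Section \ref{sec:example}). Chu \cite{chu2026} gives upper and lower bounds for general losses through concave and star-shaped majorants. Chen, Fattahi, and Shafiee \cite{cfs2026} compute worst-case expectations on convex supports by allocating the budget among the samples.

The ingredients of our construction are known. The closest precedent is \cite[Thm.~3.17 of the arXiv version]{ske2019}, which describes asymptotically worst-case distributions for binary classifiers. These distributions flip fractions of the labels and send a vanishing mass to infinity, and their optimality is deduced from the reformulation. Escaping mass also appears in \cite{mek2018}. The greedy rule and its threshold are Dantzig's solution of the continuous knapsack problem \cite{dantzig1957}. A sorted closed form for a model that perturbs only labels is derived from duality in \cite{gyw2024}. What we add is the observation that the construction can come first: it proves the reformulation by itself, without even linear programming duality.

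\section{Problem Setup and Preliminaries} \label{sec:setup}
\textbf{Multiclass Classification:} A data point is a pair $\bxi=(\bx,y)$ in $\Xi=\mathcal{X}\times[C]$, where $\mathcal{X}\subseteq\R^P$ and $[C]=\{1,\dots,C\}$. The training samples $\hxi_n=(\hx_n,\hy_n)$, $n\in[N]$, need not be distinct, and $\PN=\avg\delta_{\hxi_n}$ is their empirical distribution. A linear classifier is a matrix $\bM\in\R^{C\times P}$ whose row $\bM_c$ assigns the score $\bM_c\bx$ to class $c$. We fix any norm $\|\cdot\|$ on $\R^P$ and denote its dual by $\|\cdot\|_\ast$. As in \cite{irg2024}, we work under the following assumption.

\begin{assumption} \label{asm:support}
The features are unconstrained, that is, $\mathcal{X}=\R^P$.
\end{assumption}

\begin{definition}[\cite{cs2001}] \label{def:loss}
The CS loss of the classifier $\bM$ at $(\bx,y)$ is
\begin{equation*}
    \lcs(\bM;(\bx,y)) \coloneqq \max_{c\in[C]}\left\{(\bM_c-\bM_y)\bx+\mathbf{1}_{\{c\neq y\}}\right\}.
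\end{equation*}
\end{definition}
The term $c=y$ shows that the loss is nonnegative. In \cite{irg2024}, class $c$ is encoded by the unit vector $\mathbf{v}_{(c)}\in\R^C$, and the substitution $\bM_c=\mathbf{v}_{(c)}^{\mathsf{T}}\bM$ translates between the two notations. We need two facts about the loss.

\begin{lemma} \label{lem:loss}
Let $L=L(\bM)\coloneqq\max_{i,j\in[C]}\|\bM_i-\bM_j\|_\ast$. Then:
\begin{enumerate}[\hspace{0pt}i.]
    \item $\lcs(\bM;(\bx,y))\leq\lcs(\bM;(\bx',y))+L\|\bx-\bx'\|$ for all $\bx$, $\bx'$, and $y$.
    \item There are a label $j$ and a vector $\bu$ with $\|\bu\|\leq1$ such that $\lcs(\bM;(t\bu,j))\geq tL$ for all $t\geq0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Wasserstein Distributionally Robust Optimization:} Given a label cost $\kappa\geq0$, moving a unit of mass between two data points costs \cite{sek2015}
\begin{equation} \label{eq:cost}
    d((\bx,y),(\bx',y'))\coloneqq\|\bx-\bx'\|+\kappa\mathbf{1}_{\{y\neq y'\}}.
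\end{equation}

\begin{definition}[see \cite{mek2018}]
The type-1 Wasserstein distance between Borel distributions $\Q$ and $\Q'$ on $\Xi$ is
\begin{equation*}
    W(\Q,\Q')\coloneqq\inf_{\pi}\int_{\Xi\times\Xi}d(\bxi,\bxi')\,\pi(\mathrm{d}\bxi,\mathrm{d}\bxi'),
\end{equation*}
where $\pi$ ranges over the couplings of $\Q$ and $\Q'$.
\end{definition}
For a radius $\varepsilon\geq0$, the ambiguity set and the worst-case risk are
\begin{equation*}
    \mathcal{A}_\varepsilon\coloneqq\left\{\Q: W(\Q,\PN)\leq\varepsilon\right\},\qquad
    J(\bM)\coloneqq\sup_{\Q\in\mathcal{A}_\varepsilon}\E^{\Q}[\lcs(\bM;\bxi)].
\end{equation*}
The WDR-MSVM training problem is $\inf_{\bM}J(\bM)$.

\section{Wasserstein Distributionally Robust Multiclass SVM by Sorting} \label{sec:main}
\textbf{Linear WDR-MSVM:} We state the reformulation for each fixed classifier. Minimizing both sides over $\bM$ gives the statement in \cite{irg2024}.

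\begin{theorem}[{\cite[Thm.~1]{irg2024}}] \label{thm:linear}
Let Asm.~\ref{asm:support} hold and let $\varepsilon,\kappa\in[0,\infty)$. Then, for every $\bM\in\R^{C\times P}$,
\begin{equation} \label{eq:program}
J(\bM)=\left\{\begin{aligned}
    &\min_{\lambda,\bs}&&\lambda\varepsilon+\avg s_n\\
    &\subjectto&&\lcs(\bM;(\hx_n,\hy_n))\leq s_n&&\forall n\in[N]\\
    &&&\lcs(\bM;(\hx_n,y))-\lambda\kappa\leq s_n&&\forall n\in[N],\ \forall y\neq\hy_n\\
    &&&\|\bM_i-\bM_j\|_\ast\leq\lambda&&\forall i,j\in[C].
\end{aligned}\right.
\end{equation}
Hence, the training problem has the same optimal value and the same optimal classifiers as the convex program obtained by minimizing jointly over $(\bM,\lambda,\bs)$ in \eqref{eq:program}.
\end{theorem}

Convexity and tractability are visible from the program. Expanding the maximum in Def.~\ref{def:loss} turns the first two groups of constraints into $NC^2$ linear inequalities, and the third group bounds norms of linear functions. The result is a linear program for the $\ell_1$ and $\ell_\infty$-norms, and a second-order cone program for the $\ell_2$-norm.

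The proof is organized around the \emph{relabeling gains}
\begin{equation} \label{eq:gain}
    g_n\coloneqq\max_{y\in[C]}\lcs(\bM;(\hx_n,y))-\ell_n\geq0,\qquad\text{where }\ell_n\coloneqq\lcs(\bM;\hxi_n).
\end{equation}
Relabeling sample $n$ is a better use of the budget than moving features exactly when $g_n>\kappa L$. Recording which samples the proof relabels gives the following formula, in which $(a)_+=\max\{a,0\}$.

\begin{proposition} \label{prop:closed}
In the setting of Thm.~\ref{thm:linear}, let $\kappa>0$ and number the samples so that $g_1\geq\dots\geq g_N$. Then
\begin{equation*}
    J(\bM)=\avg\ell_n+\varepsilon L+\avg\min\left\{1,\left(\frac{N\varepsilon}{\kappa}-n+1\right)_+\right\}(g_n-\kappa L)_+ .
\end{equation*}
\end{proposition}

\begin{remark}
The first two terms form the objective of the regularized model (R-MSVM) of \cite{irg2024}, so the last term is the exact price of uncertain labels. For $\varepsilon>0$, it vanishes if and only if $\max_n g_n\leq\kappa L$.
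\end{remark}

The joint program is written as a minimum in \cite{irg2024}, and a remark there also considers $\kappa=\infty$. The next result justifies both points. It plays no part in the proof of Thm.~\ref{thm:linear}.

\begin{proposition} \label{prop:boundary}
Let Asm.~\ref{asm:support} hold and let $\varepsilon\in[0,\infty)$. For $\kappa=\infty$, forbid label changes in \eqref{eq:cost} and delete the second group of constraints from \eqref{eq:program}. Then:
\begin{enumerate}[\hspace{0pt}i.]
    \item The joint minimum over $(\bM,\lambda,\bs)$ is attained for every $\kappa\in[0,\infty]$.
    \item This minimum equals $\inf_{\bM}J(\bM)$ for $\kappa=\infty$ as well.
\end{enumerate}
\end{proposition}

\noindent\textbf{Kernel WDR-MSVM:} Let $\mathbb{H}$ be a reproducing kernel Hilbert space with kernel $k$ and feature map $\Psi$. The lifted problem of \cite{ske2019,irg2024} replaces $(\R^P,\|\cdot\|)$ by $(\mathbb{H},\|\cdot\|_{\mathbb{H}})$, each $\hx_n$ by $\Psi(\hx_n)$, and each row $\bM_c$ by a functional $\langle\bh_c,\cdot\rangle_{\mathbb{H}}$. We write $J_{\mathbb{H}}(\bh_1,\dots,\bh_C)$ for the resulting worst-case risk, and $\bK$ for the matrix with entries $\bK_{mn}=k(\hx_m,\hx_n)$.

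\begin{theorem} \label{thm:kernel}
For all $\varepsilon,\kappa\in[0,\infty)$,
\begin{equation*}
\inf_{\bh_1,\dots,\bh_C\in\mathbb{H}}J_{\mathbb{H}}(\bh_1,\dots,\bh_C)=\left\{\begin{aligned}
    &\inf_{\bA,\lambda,\bs}&&\lambda\varepsilon+\avg s_n\\
    &\subjectto&&\lcs(\bA;(\bK_{\cdot n},y))-\lambda\kappa\mathbf{1}_{\{y\neq\hy_n\}}\leq s_n&&\forall n\in[N],\ \forall y\in[C]\\
    &&&\|\bK^{1/2}(\bA_i-\bA_j)^{\mathsf{T}}\|_2\leq\lambda&&\forall i,j\in[C],
\end{aligned}\right.
\end{equation*}
where $\bA\in\R^{C\times N}$ has rows $\bA_c$, and $\bK_{\cdot n}$ is the $n$th column of $\bK$.
\end{theorem}

\begin{remark}
The proof of \cite[Thm.~2]{irg2024} reaches the exact program over $\mathbb{H}$, and then bounds $\|\bh_i-\bh_j\|_{\mathbb{H}}$ by $\|\bh_i\|_{\mathbb{H}}+\|\bh_j\|_{\mathbb{H}}$ before applying the representer theorem. The projection argument behind that theorem \cite{shs2001} applies to the differences directly, so this relaxation can be omitted.
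\end{remark}

\section{Numerical Example} \label{sec:example}
We illustrate the construction on an instance that can be checked by hand. Let $P=1$, $C=N=3$, $\kappa=1$, and $\bM=(1,0,-1)^{\mathsf{T}}$, with the absolute value as the norm, so that $L=2$. The samples $(2,1)$, $(-1,3)$, and $(0,2)$ have losses $0,0,1$ and gains $5,3,0$. Relabeling a whole sample costs $1/3$. Tab.~\ref{tab:example} lists the relabeled fractions $p_n$, the budget $r$ left for moving features, and the optimal point of \eqref{eq:program} that the proof produces.

\begin{table}[ht]
\centering
\begin{tabular}{l|lllll}
Radius & $(p_1,p_2,p_3)$ & $r$ & $\lambda$ & $\bs$ & $J(\bM)$\\ \hline
$0\leq\varepsilon<1/3$ & $(3\varepsilon,0,0)$ & $0$ & $5$ & $(0,0,1)$ & $1/3+5\varepsilon$\\
$1/3\leq\varepsilon<2/3$ & $(1,3\varepsilon-1,0)$ & $0$ & $3$ & $(2,0,1)$ & $1+3\varepsilon$\\
$2/3\leq\varepsilon$ & $(1,1,0)$ & $\varepsilon-2/3$ & $2$ & $(3,1,1)$ & $5/3+2\varepsilon$\\ \hline
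\end{tabular}
\caption{The greedy construction on three samples.}
\label{tab:example}
\end{table}

As the radius grows, the slope of the worst-case risk descends through the rates $g_n/\kappa$ that exceed $L$, and then stays at $L$. In particular, no single Lipschitz penalty describes the risk at all radii.

\section{Conclusions and Future Work} \label{sec:conc}
We proved the WDR-MSVM reformulation of \cite{irg2024} from a Lipschitz bound, a sorted list, and one limit. The same argument gave a closed form for the worst-case risk and an exact kernel program. It depends on the features being unconstrained, since this is what lets the adversary spend any leftover budget at the rate $L$. Finding an equally explicit construction for bounded features is a natural next step.

\newpage
\section{Appendix A: Proofs of Theoretical Results}

\subsection{Proof of Lemma \ref{lem:loss}}
\begin{proof}
Each affine function in Def.~\ref{def:loss} is $L$-Lipschitz in $\bx$, hence so is their maximum. This is Part i. For Part ii, choose $i,j$ and $\|\bu\|\leq1$ with $(\bM_i-\bM_j)\bu=L$, and keep only the term $c=i$ in $\lcs(\bM;(t\bu,j))$.
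\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\begin{proof}
Fix $\bM$ and write $\ell=\lcs(\bM;\cdot)$.

\medskip\noindent\textbf{Step 1: Every feasible point gives an upper bound.} Let $(\lambda,\bs)$ be feasible in \eqref{eq:program}. For all $\bxi=(\bx,y)$ and all $n$,
\begin{equation} \label{eq:pointwise}
    \ell(\bxi)\leq\ell(\hx_n,y)+\lambda\|\bx-\hx_n\|\leq s_n+\lambda\,d(\bxi,\hxi_n),
\end{equation}
where the first inequality uses Lemma \ref{lem:loss} Part i and $\lambda\geq L$, and the second uses the first two groups of constraints. Any coupling $\pi$ of $\Q\in\mathcal{A}_\varepsilon$ and $\PN$ has the form $\avg\pi_n\otimes\delta_{\hxi_n}$, where $\pi_n$ is the conditional law given $\hxi_n$. We integrate \eqref{eq:pointwise} against $\pi_n$, average over $n$, and take the infimum over $\pi$ to get
\begin{equation*}
    \E^{\Q}[\ell]\leq\lambda W(\Q,\PN)+\avg s_n\leq\lambda\varepsilon+\avg s_n.
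\end{equation*}
It remains to find one feasible point whose objective value is at most $J(\bM)$.

\medskip\noindent\textbf{Step 2: Relabel greedily.} Let $y_n^\ast$ attain the maximum in \eqref{eq:gain}. We give the label $y_n^\ast$ to a fraction $p_n\in[0,1]$ of sample $n$, and charge $p_n\kappa/N$ to the budget $\varepsilon$. Start with all $p_n=0$. Go through the samples with $g_n>\kappa L$ in order of decreasing gain, breaking ties arbitrarily, and set $p_n=1$ for as long as the budget allows.
\begin{itemize}
    \item If some sample $m$ cannot be paid for in full (which forces $\kappa>0$), spend all that remains on a fraction of it, stop, and set $\lambda=g_m/\kappa$.
    \item If this never happens, set $\lambda=L$.
\end{itemize}
Let $r=\varepsilon-\frac{\kappa}{N}\sum_n p_n\geq0$ be the unspent budget, which is zero in the first case. In both cases,
\begin{equation} \label{eq:threshold}
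    \lambda\geq L,\qquad\lambda r=Lr,\qquad p_n=1\ \text{ if }g_n>\lambda\kappa,\qquad p_n=0\ \text{ if }g_n<\lambda\kappa.
\end{equation}
Set $s_n=\ell_n+p_n(g_n-\lambda\kappa)$. By \eqref{eq:threshold}, $s_n=\max\{\ell_n,\ \ell(\hx_n,y_n^\ast)-\lambda\kappa\}$, and $(\lambda,\bs)$ is feasible. Its objective value is
\begin{equation} \label{eq:value}
    \lambda\varepsilon+\avg s_n=\avg(\ell_n+p_ng_n)+\lambda r=\E^{\Q_0}[\ell]+Lr,
\end{equation}
where $\Q_0=\avg\big[(1-p_n)\delta_{\hxi_n}+p_n\delta_{(\hx_n,y_n^\ast)}\big]$ is the relabeled distribution.

\medskip\noindent\textbf{Step 3: Spend the rest far away.} Take $\bu$ and $j$ from Lemma \ref{lem:loss} Part ii, and let $B=\kappa+\max_n\|\hx_n\|$. For $t>r$, define
\begin{equation*}
    w=\frac{r}{t+B}\in[0,1),\qquad\Q_t=(1-w)\Q_0+w\,\delta_{(t\bu,j)}.
\end{equation*}
We reach $\Q_t$ from $\PN$ by sending a fraction $w$ of every sample to $(t\bu,j)$ and relabeling the rest in the proportions of Step 2. Since $d((t\bu,j),\hxi_n)\leq t+B$, this costs at most $(1-w)(\varepsilon-r)+w(t+B)\leq\varepsilon$. Thus $\Q_t\in\mathcal{A}_\varepsilon$, and
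\begin{equation*}
    J(\bM)\geq\E^{\Q_t}[\ell]\geq(1-w)\,\E^{\Q_0}[\ell]+wtL\ \longrightarrow\ \E^{\Q_0}[\ell]+Lr\qquad\text{as }t\to\infty,
\end{equation*}
because $w\to0$ and $wt\to r$. By \eqref{eq:value}, the limit is the objective value of the feasible point from Step 2.
\end{proof}

\subsection{Proof of Proposition \ref{prop:closed}}
\begin{proof}
We have just shown that $J(\bM)$ equals \eqref{eq:value}. Substituting the definition of $r$ gives
\begin{equation*}
    J(\bM)=\avg\ell_n+\varepsilon L+\avg p_n(g_n-\kappa L).
\end{equation*}
The budget pays for $N\varepsilon/\kappa$ relabelings. Hence, breaking ties by index, the greedy pass sets $p_n=\min\{1,(N\varepsilon/\kappa-n+1)_+\}$ if $g_n>\kappa L$, and $p_n=0$ otherwise.
\end{proof}

\subsection{Proof of Proposition \ref{prop:boundary}}
\begin{proof}
We treat the two parts in turn.
\begin{enumerate}[\hspace{0pt}i.]
\item The program depends on $\bM$ only through differences of rows, so we may impose $\bM_1=\mathbf{0}$. Feasible points then satisfy $s_n\geq0$ and $\|\bM_i\|_\ast\leq\lambda$. If $\varepsilon>0$, the feasible points with objective value at most a given constant therefore form a compact set, and the minimum is attained. If $\varepsilon=0$, minimizing over $(\lambda,\bs)$ leaves $\avg\ell_n$ when $\kappa>0$ (take $\lambda$ large), and $\avg(\ell_n+g_n)$ when $\kappa=0$. Each is a nonnegative maximum of finitely many affine functions of $\bM$. Minimizing it is a feasible linear program with finite value, which has a solution.

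\item For fixed $\bM$, the program has value $V(\bM)=\avg\ell_n+\varepsilon L(\bM)$. Couplings of finite cost now preserve labels, so Step 1 still gives $J(\bM)\leq V(\bM)$. For the converse, let $L'(\bM)=\max_{i,n}\|\bM_i-\bM_{\hy_n}\|_\ast$, and choose $i$, $m$, and $\|\bu\|\leq1$ with $(\bM_i-\bM_{\hy_m})\bu=L'(\bM)$. For large $t$, move the mass $w=\varepsilon/(t+\|\hx_m\|)\leq1/N$ from $\hxi_m$ to $(t\bu,\hy_m)$. This costs at most $\varepsilon$ and changes the risk by at least $w(tL'(\bM)-\ell_m)$. Letting $t\to\infty$ gives
\begin{equation*}
    J(\bM)\geq\avg\ell_n+\varepsilon L'(\bM).
\end{equation*}
Form $\bM'$ by replacing the rows of the classes absent from the training set, if there are any, by their mean. By convexity, this increases neither $L'$ nor any $\ell_n$. Moreover, $L(\bM')=L'(\bM')$, because the rows of the absent classes now coincide. Therefore $J(\bM)\geq V(\bM')$, and $J$ and $V$ have the same infimum. \qedhere
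\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}
\begin{proof}
The proofs of Lemma \ref{lem:loss} and Thm.~\ref{thm:linear} use finite dimension only to find $\bu$. In $\mathbb{H}$, choose $i,j$ attaining $L=\max_{i,j}\|\bh_i-\bh_j\|_{\mathbb{H}}$ and take $\bu=(\bh_i-\bh_j)/L$, or $\bu=0$ if $L=0$. Hence \eqref{eq:program} holds for $J_{\mathbb{H}}$, with the norm constraints $\|\bh_i-\bh_j\|_{\mathbb{H}}\leq\lambda$.

Now project every $\bh_c$ orthogonally onto the span of $\Psi(\hx_1),\dots,\Psi(\hx_N)$. This preserves all scores at the samples and increases no $\|\bh_i-\bh_j\|_{\mathbb{H}}$, so $(\lambda,\bs)$ stays feasible. We may therefore take $\bh_c=\sum_m\bA_{cm}\Psi(\hx_m)$. Then $\langle\bh_c,\Psi(\hx_n)\rangle_{\mathbb{H}}=\bA_c\bK_{\cdot n}$ and $\|\bh_i-\bh_j\|_{\mathbb{H}}=\|\bK^{1/2}(\bA_i-\bA_j)^{\mathsf{T}}\|_2$, which gives the stated program.
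\end{proof}

\end{document}
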